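\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,float}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\renewcommand{\baselinestretch}{1.25}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Pl}{\operatorname{Pl}}

\title{A Short Proof of the Clone Invariance\\ Characterization of the Plurality Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goto (2026) showed that the Plurality rule is the only anonymous, neutral, and consistent social choice rule whose choice set is unaffected when a new alternative enters directly below a given one in every voter's strict ranking.
That proof passes through Young's theorem on composite scoring rules.
We give a short proof from the axioms alone.
It also shows that, with a variable electorate and a fixed set of $m\ge 2$ alternatives, an anonymous, neutral, and consistent rule is the Plurality rule as soon as the two agree at one particular profile of $m-1$ voters.
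\end{abstract}

\section{Introduction}

A candidate whom every voter ranks just below the same rival receives no first-place vote, so its entry leaves the Plurality winners as they were.
\citet{goto2026} calls this property \textit{$1$-Clone Invariance} (\textit{$1$-CI}).
It concerns a very special kind of clone in the sense of \citet{tideman1987}.
Nevertheless, Goto proves that the Plurality rule is the only rule that combines it with \textit{Anonymity}, \textit{Neutrality}, and \textit{Consistency}.

Goto's proof starts from the theorem of \citet{young1975} that the last three axioms force a simple or composite scoring rule.
Young's theorem rests on extending the rule to profiles with rational weights and separating convex sets.
Goto then solves for the component score vectors and compares the resulting rules across different numbers of alternatives.

We prove the characterization directly, using no outside result.
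Take all rotations of one ranking.
By symmetry, every alternative is chosen at this profile.
If the voter who ranks $a$ first is removed, $a$ becomes a clone, and \textit{$1$-CI} says that every alternative except $a$ is chosen.
This is our only use of \textit{$1$-CI}, and two short steps finish the proof.
The first shows that exchanging two alternatives below a voter's top has no effect.
The second adds voters until all first-place counts are equal, and then completes each added ranking to its full set of rotations, which strikes out exactly the Plurality losers.
Goto's separate classification of scoring rules under \textit{$p$-Clone Resistance} is not needed, and we return to it only for $p=1$, in the appendix.

\citet{richelson1978} and \citet{ching1996} characterize the Plurality rule by independence of all dominated alternatives, a stronger requirement than \textit{$1$-CI}.
\citet{ozturk2020} uses a weakening of composition consistency together with monotonicity.
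\citet{yeh2008} and \citet{sekiguchi2012} assume that only the voters' top alternatives matter.
Our first step derives that property, and our second step plays the part of their theorems.
Two ingredients of the proof are borrowed.
The cyclic profile with one clone is due to \citet{goto2026}, who uses it to obtain equations for the scores.
Adding a completely tied profile and regrouping the voters is a standard device from work on the Borda rule \citep{young1974,hanssonsahlquist1976}; see also \citet{brandlpeters2022} for approval voting and \citet[Lemma~3]{gotonakada2026} for the Baldwin rule.
Our contribution is the argument that takes the choice at Goto's profile to the whole rule without a scoring representation.

\section{Model}

We work in the model of \citet{goto2026}.
Electorates $N$ and sets of alternatives $A$ are finite nonempty subsets of two infinite universes.
An \emph{order} is a strict linear order on $A$, written as a list from best to worst, and $t(\rho)$ is the top alternative of the order $\rho$.
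A \emph{profile} $P$ on $A$ gives an order to each member of an electorate.
A \emph{social choice rule} $F$ selects a nonempty set $F(P)\subseteq A$ at each profile.
Writing $n_a(P)$ for the number of voters who rank $a$ first, the \emph{Plurality rule} is
\[
\Pl(P)=\{a\in A\mid n_a(P)\ge n_b(P)\text{ for all }b\in A\}.
\]
A \emph{$1$-clone extension} of $P$ is obtained by fixing $x\in A$ and $x'\notin A$ and inserting $x'$ immediately below $x$ in every voter's order.

\subsection{Axioms and tied profiles}

\begin{itemize}
\item[] \textbf{\textit{Anonymity}.} Renaming the voters by a bijection between electorates does not change the choice set.
\item[] \textbf{\textit{Neutrality}.} $F(\sigma P)=\sigma(F(P))$, where $\sigma P$ is $P$ with the alternatives renamed by a permutation $\sigma$ of $A$.
\item[] \textbf{\textit{Consistency}.} Let $P+Q$ be the union of two profiles on $A$ with disjoint electorates. Then $F(P+Q)=F(P)\cap F(Q)$ whenever this intersection is nonempty.
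\item[] \textbf{\textit{$1$-Clone Invariance} (\textit{$1$-CI}).} $F(\widetilde P)=F(P)$ whenever $\widetilde P$ is a $1$-clone extension of $P$.
\end{itemize}

Suppose that $F$ satisfies the first three axioms.
By \textit{Anonymity}, we may treat profiles on $A$ as multisets of orders and add any two of them.
An order also denotes the corresponding one-voter profile.
We let $F$ choose $A$ at the empty profile, a convention that preserves these three axioms.

Call a profile $T$ on $A$ \emph{tied} if $F(T)=A$.
By \textit{Consistency},
\begin{equation}\label{eq:tied}
F(P+T)=F(P)\qquad\text{whenever $T$ is tied.}
\end{equation}
For an order $\rho=a_1a_2\cdots a_m$, let $\rho^*$ be the profile consisting of its other $m-1$ rotations,
\[
a_j\cdots a_m\,a_1\cdots a_{j-1}\qquad(j=2,\ldots,m).
\]
We call $\rho+\rho^*$ the \emph{cycle} of $\rho$.
It is invariant under the permutation $a_1\mapsto a_2\mapsto\cdots\mapsto a_m\mapsto a_1$, so by \textit{Neutrality} its nonempty choice set is invariant too.
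Hence every cycle is tied:
\begin{equation}\label{eq:cycle}
F(\rho+\rho^*)=A.
\end{equation}

\section{Results}

Our aim is Theorem~1 of \citet{goto2026}.
It is stated there for $\bar m\ge3$, and our proof also covers $\bar m=2$.

\begin{theorem}[Goto]\label{thm:plurality}
Let $\bar m\ge2$, and let $F$ be a social choice rule defined for all finite electorates and all sets of at most $\bar m$ alternatives.
Then $F$ satisfies \textit{Anonymity}, \textit{Neutrality}, \textit{Consistency}, and \textit{$1$-CI} if and only if $F=\Pl$.
\end{theorem}

We deduce it from a statement about a fixed set of alternatives.

\begin{theorem}\label{thm:one}
Fix $A$ with $|A|\ge2$, and let $F$ be a social choice rule defined on all profiles on $A$ that satisfies \textit{Anonymity}, \textit{Neutrality}, and \textit{Consistency}.
If
\begin{equation}\label{eq:key}
F(\rho^*)=A\setminus\{t(\rho)\}
\end{equation}
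for some order $\rho$, then $F=\Pl$.
\end{theorem}

\begin{proof}
By \textit{Neutrality}, \eqref{eq:key} holds for every order $\rho$.

\medskip\noindent
\emph{Step 1: $F$ depends only on the first-place counts.}
Let $\rho$ be an order with top $a$, let $\sigma$ be a transposition of two alternatives other than $a$, and put $\tau=\sigma\rho$.
We claim that $W=F(\rho+\tau^*)$ equals $A$.

Either $W=\{a\}$, or $W$ meets $F(\rho^*)=A\setminus\{a\}$.
In the latter case,
\[
W\setminus\{a\}=F(\rho+\tau^*+\rho^*)=F(\tau^*)=A\setminus\{a\},
\]
where the first equality is \textit{Consistency} and the second removes the tied profile $\rho+\rho^*$.
In both cases $\sigma(W)=W$.
Since $\sigma(\rho+\tau^*)=\tau+\rho^*$, \textit{Neutrality} gives $F(\tau+\rho^*)=W$ as well.
These two profiles add up to two cycles, so \textit{Consistency} and \eqref{eq:cycle} give
\[
W=F(\rho+\tau^*+\tau+\rho^*)=A.
\]

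Thus $\rho+\tau^*$ and $\tau+\tau^*$ are both tied.
By \eqref{eq:tied}, for every profile $P$, possibly empty,
\[
F(P+\rho)=F(P+\rho+\tau+\tau^*)=F(P+\tau).
\]
Any two orders with the same top are linked by a sequence of such transpositions.
Changing one voter at a time proves Step~1.

\medskip\noindent
\emph{Step 2: $F=\Pl$.}
Given a profile $P$, let $n=\max_a n_a(P)$.
Choose orders $\rho_1,\ldots,\rho_k$, with $k\ge0$ and repetitions allowed, such that every alternative is ranked first exactly $n$ times in
\[
Q=P+\rho_1+\cdots+\rho_k.
\]
The tops of the added orders are precisely the alternatives outside $\Pl(P)$.
The profile $Q$ has the same first-place counts as a sum of $n$ cycles, so it is tied by Step~1.
Adding the cycles of $\rho_1,\ldots,\rho_k$ to $P$ therefore gives
\[
F(P)=F(Q+\rho_1^*+\cdots+\rho_k^*)=A\setminus\{t(\rho_1),\ldots,t(\rho_k)\}=\Pl(P).
\]
The middle equality follows from \eqref{eq:key} and \textit{Consistency}, which applies because each of $F(Q),F(\rho_1^*),\ldots,F(\rho_k^*)$ contains the nonempty set $\Pl(P)$.
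\end{proof}

\begin{figure}[H]
\centering
\begin{tabular}{ccc}
\small The cycle of $bcd$ & & \small The profile $\rho^*$\\[4pt]
$\begin{array}{ccc} b&c&d\\ c&d&b\\ d&b&c\end{array}$
& $\qquad\longrightarrow\qquad$ &
$\begin{array}{cccc} b&c&d&\boxed{a}\\ c&d&\boxed{a}&b\\ d&\boxed{a}&b&c\end{array}$
\end{tabular}
\caption{For $\rho=abcd$, the profile $\rho^*$ arises from a cycle by inserting $a$ immediately below $d$. Each row is one voter.}
\label{fig:cycle}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:plurality}]
The Plurality rule is clearly anonymous and neutral.
It is consistent because $n_a(P+Q)\le\max_b n_b(P)+\max_b n_b(Q)$, with equality exactly when $a\in\Pl(P)\cap\Pl(Q)$.
It satisfies \textit{$1$-CI} because a $1$-clone extension changes no voter's top.

Conversely, let $F$ satisfy the four axioms.
There is nothing to prove for one alternative, so take an order $\rho=a_1\cdots a_m$ on a set $A$ with $2\le m\le\bar m$.
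Every voter in $\rho^*$ ranks $a_1$ immediately below $a_m$, and deleting $a_1$ leaves the cycle of $a_2\cdots a_m$ (Figure~\ref{fig:cycle}).
That cycle is tied by \eqref{eq:cycle}, applied to $A\setminus\{a_1\}$.
Hence \textit{$1$-CI} gives $F(\rho^*)=A\setminus\{a_1\}$, and Theorem~\ref{thm:one} shows that $F=\Pl$ on $A$.
\end{proof}

\appendix
\section{Clone Resistance in Place of Clone Invariance}

This appendix is not needed for Theorem~\ref{thm:plurality}.
Goto's weaker axiom \textit{$1$-Clone Resistance} (\textit{$1$-CR}) asks only that $F(\widetilde P)\cap A=F(P)$ for every $1$-clone extension $\widetilde P$ of a profile $P$ on $A$.
The \emph{Trivial rule} always chooses every alternative.
The following by-product of Goto's proof can also be obtained without Young's theorem.

\begin{corollary}
Let $\bar m\ge3$, and let $F$ be defined for all finite electorates and all sets of at most $\bar m$ alternatives.
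If $F$ satisfies \textit{Anonymity}, \textit{Neutrality}, \textit{Consistency}, and \textit{$1$-CR}, then it is the Plurality rule or the Trivial rule.
\end{corollary}

\begin{proof}
Take an order $\rho$ on a set $A$ with $2\le|A|\le\bar m$.
The construction in the proof of Theorem~\ref{thm:plurality} now gives $F(\rho^*)\supseteq A\setminus\{t(\rho)\}$.
If equality holds, $F$ is the Plurality rule on $A$ by Theorem~\ref{thm:one}.
Otherwise $\rho^*$ is tied, so $F(\rho)=F(\rho+\rho^*)=A$.
By \textit{Neutrality} and \textit{Consistency}, $F$ is then Trivial on $A$.

Now let $2\le|A|<\bar m$, and consider a one-voter profile on $A$ and a $1$-clone extension of it to $A\cup\{x'\}$.
At either profile, the Plurality rule chooses one member of $A$ and the Trivial rule chooses all of them.
By \textit{$1$-CR}, the same rule therefore applies on $A$ and on $A\cup\{x'\}$.
Every set of at least two alternatives can be shrunk to a pair, and pairs $\{x,y\}$ and $\{x,z\}$ are linked through $\{x,y,z\}$.
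Any two pairs are joined by at most two such links, so the same rule applies on all sets of at least two alternatives.
On singletons the two rules coincide.
\end{proof}

\end{document}
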